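# Exact relaxation conditions for block-iterative SMART and EMML

Claude

*Autonomous unpublished manuscript*

***Abstract*—The block-iterative SMART and EMML methods seek a nonnegative solution of $y=Px$, where $y$ is positive and $P$ is nonnegative with no zero row or column. Byrne proved that they converge if such a solution exists and the parameters are separable and suitably bounded. We keep his conditions on the parameters, drop the assumption that a solution exists, and multiply each step of the $m$th cyclic pass by a number $\lambda_m\in(0,1]$. Block-iterative SMART then converges to a minimizer of the associated weighted cross-entropy, for every system and every positive starting vector, if and only if $\sum\lambda_m=\infty$ and $\lambda_m\to0$. For block-iterative EMML, which includes RAMLA, the exact condition is $\sum\lambda_m=\infty$ and $\sum\lambda_m^3<\infty$. The minimizer need not be unique or positive. One explicit system with five unknowns shows that cube-summability is needed: whenever $\lambda_m\to0$ and $\sum\lambda_m^3=\infty$, its EMML iterates have no limit, for almost every starting vector. We also find the rate for solvable systems. With $\lambda_m=1$, both methods converge at least geometrically if there is a strictly positive solution. Otherwise the error after $m$ passes has exact order $1/m$.**

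***Index Terms*—block-iterative algorithms, ordered subsets, RAMLA, relaxation, rate of convergence.**

## I. Introduction

Reconstruction in emission tomography leads to a linear system $y=Px$, to be solved exactly or approximately by a nonnegative image $x$. Two standard solvers are the *expectation maximization maximum likelihood* (EMML) method [2] and the *simultaneous multiplicative algebraic reconstruction technique* (SMART) [3]. To save time they are often applied to one block of equations per step. Byrne [1] identified a family of parameters for which the resulting methods, BI-EMML and BI-SMART, converge when a nonnegative solution exists. His theorems give no rate, and they do not apply to noisy data for which there is no solution.

The usual remedy for noise is to shrink the steps of the $m$th pass through the blocks by a factor $\lambda_m$. This is done in the *row-action maximum likelihood algorithm* (RAMLA) [4]. We determine exactly which sequences $\lambda_m\in(0,1]$ give convergence for all data, when the blocks are used cyclically and the other parameters are as in [1]. The answer differs for the two methods. For $\lambda_m=(m+1)^{-a}$ it is $0<a\le1$ for BI-SMART and $1/3<a\le1$ for BI-EMML. In particular, the familiar conditions $\lambda_m\to0$ and $\sum\lambda_m=\infty$ do not ensure that RAMLA converges when the likelihood has several maximizers. We also supply the rate of convergence in the setting of [1].

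Throughout, $P$ is an $I\times J$ nonnegative matrix with no zero row or column, and $y$ and the starting vector $x^0$ are positive. The system is *consistent* if it has a nonnegative solution. The blocks $B_1,\dots,B_N$ are nonempty sets, possibly overlapping, that cover $\{1,\dots,I\}$.

The *cross-entropy* of two positive numbers is $KL(a,b)=a\log(a/b)+b-a$, with $KL(0,b)=b$ and $KL(a,0)=+\infty$ for $a>0$. For vectors we sum over the entries. We shall often use the inequalities

$$\frac{(a-b)^2}{2\max\{a,b\}}\le KL(a,b)\le\frac{(a-b)^2}{b},\qquad a\ge0,\ b>0. \tag{1.1}$$

Unmarked norms are Euclidean, and logarithms and quotients of vectors are taken entrywise. The letters $C$ and $\nu$ denote positive constants that may change from line to line but do not depend on the iteration number.

## II. The relaxed SMART and EMML methods

As in [1], we choose positive parameters $\alpha_{ni}$, $\gamma_j$ and $\delta_n$ such that

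$$\gamma_j\delta_n\sum_{i\in B_n}\alpha_{ni}P_{ij}\le1\quad\text{for all } n \text{ and } j. \tag{2.1}$$

A *schedule* is a sequence $\lambda_m\in(0,1]$, $m=0,1,\dots$. Pass $m$ consists of the steps $k=mN+n-1$, for $n=1,\dots,N$, defined as follows.

**BI-SMART:**

$$x_j^{k+1}=x_j^k\exp\Big(\lambda_m\gamma_j\delta_n\sum_{i\in B_n}\alpha_{ni}P_{ij}\log\frac{y_i}{(Px^k)_i}\Big). \tag{2.2}$$

**BI-EMML:**

$$x_j^{k+1}=x_j^k\Big(1+\lambda_m\gamma_j\delta_n\sum_{i\in B_n}\alpha_{ni}P_{ij}\Big(\frac{y_i}{(Px^k)_i}-1\Big)\Big). \tag{2.3}$$

RAMLA is (2.3) with disjoint blocks and constant $\alpha_{ni}$, $\gamma_j$ and $\delta_n$. The theorem we improve is the following [1, Theorems 3.1 and 4.1].

*Theorem 2.1 (Byrne):* Let the system be consistent, let every block contain a nonzero entry of every column, and let $\lambda_m=1$. Then both methods converge to nonnegative solutions. The BI-SMART limit is the solution that minimizes $\sum_j\gamma_j^{-1}KL(x_j,x_j^0)$.

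To cover inconsistent systems, put $w_i=\sum_{n:\,i\in B_n}\delta_n\alpha_{ni}$ and

$$F(x)=\begin{cases}\sum_i w_i\,KL((Px)_i,y_i)&\text{for BI-SMART},\\[2pt] \sum_i w_i\,KL(y_i,(Px)_i)&\text{for BI-EMML}.\end{cases} \tag{2.4}$$

Let $S$ be the set of nonnegative minimizers of $F$. We call a schedule *universal* for a method if that method converges to a point of $S$ for every system, every choice of blocks and parameters satisfying (2.1), and every $x^0$.

Strong underrelaxation was studied for Kaczmarz's method by Censor, Eggermont and Gordon [5]. It was brought to likelihood maximization by Browne and De Pierro [4], and penalized versions are treated by Ahn and Fessler [6]. The results closest to ours are those of Helou Neto and De Pierro [7] and Helou *et al.* [8, Theorem V.8]. They prove convergence of RAMLA when $F$ is strictly convex, $\sum\lambda_m=\infty$ and $\sum\lambda_m^2<\infty$. They also allow, respectively, relaxation that varies within a pass and averaging over strings, neither of which we consider.

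BI-SMART is an incremental mirror descent method. Qiu, Mei and Zhang [9] prove convergence of the iterates of such methods assuming bounded dual iterates. For the entropy this assumption excludes limits with zero entries.

Two ideas used below come from the study of incremental gradient methods. A cubic error term per pass is standard there [9], [10]. Higher-order terms are also known to move the iterates along the set of minimizers; see, for example, [11].

Rates are best understood for matrix scaling, which is BI-SMART with one block of row sums and one block of column sums. There convergence is geometric if a positive solution exists [12]. If none exists, the error is at least of order $1/m$ [13], and Wang [14] recently proved the matching upper bound, with explicit constants. Section V extends this dichotomy to both (2.2) and (2.3), without explicit constants.

We now simplify the notation for the proofs. Replace $x_j$ by $x_j/\gamma_j$. For each pair $(n,i)$ with $i\in B_n$, form a separate equation with coefficients $\delta_n\alpha_{ni}P_{ij}\gamma_j$ and datum $\delta_n\alpha_{ni}y_i$. This preserves the iterations and $F$, and it turns $\sum_j\gamma_j^{-1}KL(z_j,x_j)$ into $KL(z,x)$. We may therefore assume that the blocks are disjoint, that $\alpha_{ni}=\gamma_j=\delta_n=1$, and that
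$$s_{nj}:=\sum_{i\in B_n}P_{ij}\le1 .$$

Let $\phi_i(t)=\log(y_i/t)$ for BI-SMART and $\phi_i(t)=y_i/t-1$ for BI-EMML. Define vectors $g_n(x)$ and $g(x)$ by

$$g_{nj}(x)=\sum_{i\in B_n}P_{ij}\,\phi_i((Px)_i),\qquad g(x)=\sum_n g_n(x)=-\nabla F(x).$$

The function $F$ is coercive, and it is strictly convex as a function of $Px$. Hence $S=\{z\ge0: Pz=y^*\}$ is a nonempty compact polytope, for a unique vector $y^*$. This vector is positive. Otherwise $F$ would be infinite on $S$ (BI-EMML), or would have derivative $-\infty$ in the direction $\mathbf 1=(1,\dots,1)$ (BI-SMART).

The vectors $g_n^*=g_n(z)$ and $g^*=g(z)$ are the same for all $z\in S$, and the optimality conditions are

$$g_j^*\le0,\qquad z_jg_j^*=0\qquad(z\in S). \tag{2.5}$$

Put $\rho=0$ if the system is consistent and $\rho=1$ if it is not. When $\rho=0$ we have $y^*=y$ and $g_n^*=0$.

For positive $x$, let $\pi(x)$ be the unique minimizer of $KL(z,x)$ over $z\in S$. Let $\Delta(x)$ be the minimum value, and let $E(x)=\|Px-y^*\|$. We write $z^m$, $\Delta_m$ and $E_m$ for the values of $\pi$, $\Delta$ and $E$ at $x^{mN}$.

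## III. Block-iterative SMART

*Theorem 3.1:* Assume (2.1).

(a) Suppose that $\sum\lambda_m=\infty$, and that either the system is consistent or $\lambda_m\to0$. Then the sequence (2.2) converges to the unique point of $S$ that minimizes $\sum_j\gamma_j^{-1}KL(x_j,x_j^0)$.

(b) A schedule is universal for BI-SMART if and only if $\sum\lambda_m=\infty$ and $\lambda_m\to0$.

The proof rests on four lemmas. Each of them holds for both methods.

*Lemma 3.1:* For every schedule there are $R,\kappa>0$ such that $0<x_j^k\le R$ and $(Px^k)_i\ge\kappa$ for all $i$, $j$ and $k$.

**Proof:** Write $\lambda=\lambda_m$. The entry $x_j^{k+1}$ is a weighted mean of $x_j^k$ and the numbers $x_j^ky_i/(Px^k)_i$, $i\in B_n$, with weights $1-\lambda s_{nj}$ and $\lambda P_{ij}$. The mean is geometric for BI-SMART and arithmetic for BI-EMML. So in both cases $x_j^{k+1}>0$ and

$$\log\frac{x_j^{k+1}}{x_j^k}\ge\lambda\sum_{i\in B_n}P_{ij}\log\frac{y_i}{(Px^k)_i},\qquad \frac{x_j^{k+1}}{x_j^k}-1\le\lambda\sum_{i\in B_n}P_{ij}\Big(\frac{y_i}{(Px^k)_i}-1\Big). \tag{3.1}$$

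If $P_{ij}>0$, then $x_j^ky_i/(Px^k)_i\le y_i/P_{ij}$. We may therefore take $R$ to be the largest of these quotients and of the $x_j^0$.

It follows that $\log(y_i/(Px^k)_i)\ge-L$ for some $L>0$. By (3.1), no step multiplies an entry by less than $e^{-L\lambda}$.

Let $p$ be the smallest positive entry of $P$, and put $\kappa_i=y_ie^{-NL/p}$. Suppose that $(Px^k)_i\le\kappa_i$ at the step that uses equation $i$. That step multiplies each $x_j^k$ with $P_{ij}>0$ by at least $e^{(N-1)L\lambda}$, so $(Px)_i$ does not decrease over the pass. In the opposite case, $(Px)_i$ ends the pass above $\kappa_ie^{-NL}$.

By induction, $(Px^{mN})_i\ge\min\{(Px^0)_i,\kappa_ie^{-NL}\}$. Within a pass at most a further factor $e^{-NL}$ is lost. ∎

On a compact interval of positive numbers containing $y_i^*$ and all the $(Px^k)_i$, the derivative of $\phi_i$ lies between two negative constants. For BI-EMML we also have $1+\lambda_mg_{nj}(x^k)\ge e^{-L}$. For both methods, therefore,

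$$\log\frac{x^{k+1}}{x^k}=\lambda_mg_n(x^k)+O\big(\lambda_m^2\|g_n(x^k)\|^2\big),\qquad \|g_n(x^k)\|\le C\big(E(x^k)+\rho\big). \tag{3.2}$$

Applying this at most $N$ times gives, for $mN\le k\le(m+1)N$,

$$\Big\|\log\frac{x^k}{x^{mN}}\Big\|+\|x^k-x^{mN}\|\le C\lambda_m(E_m+\rho),\qquad \|g_n(x^k)-g_n^*\|\le C(E_m+\rho\lambda_m). \tag{3.3}$$

The next lemma is an error bound of Hoffman's type [15]. It holds uniformly up to the boundary of the orthant. The argument by sign patterns is the one used for scaled projections by Stewart [16].

*Lemma 3.2:* There is a constant $H$ such that $\|x-\pi(x)\|\le H\,E(x)$ for all positive $x$.

**Proof:** Put $d=\pi(x)-x$. Let $K$ be the closed cone of vectors $v$ such that $v_jd_j\ge0$ for all $j$, and $v_j=0$ whenever $d_j=0$.

Suppose that a nonzero $v\in K$ has $Pv=0$. For small $t>0$, each entry of $\pi(x)-tv$ lies between the corresponding entries of $x$ and $\pi(x)$. This vector then belongs to $S$ and gives a smaller value of $KL(\cdot,x)$, which is impossible.

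By compactness, $\|v\|\le H_K\|Pv\|$ on $K$ for some constant $H_K$. There are only finitely many such cones, and $d\in K$. ∎

The following inequality drives all our results. It uses the distance to the set $S$, not to a fixed point of $S$. With Lemma 3.2, this is what makes the error term cubic.

*Lemma 3.3:* For every schedule and all $m$,

$$\Delta_{m+1}\le\Delta_m-\nu\lambda_mE_m^2+C\rho\lambda_m^3. \tag{3.4}$$

**Proof:** Write $x=x^{mN}$, $x'=x^{(m+1)N}$, $z=z^m$ and $\lambda=\lambda_m$. Since $\Delta_{m+1}\le KL(z,x')$, it suffices to estimate $KL(z,x')-KL(z,x)$.

Let $\rho=0$. Multiply the first inequality in (3.1) by $z_j$ and the second by $x_j^k$, and sum over $j$. This gives the inequality of [1, Lemmas 3.1 and 4.1], which is valid for any $z\in S$:

$$KL(z,x^k)-KL(z,x^{k+1})\ge\lambda\sum_{i\in B_n}KL(y_i,(Px^k)_i). \tag{3.5}$$

Let $\beta_n$ be the norm of the residual of block $B_n$ at the step that uses it. By (1.1) and (3.5), the decrease over the pass is at least $\nu\lambda\sum_n\beta_n^2$. The $n$th step moves the iterate by at most $C\beta_n$, so $E_m\le C\sum_n\beta_n$. This proves (3.4) for $\rho=0$.

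Let $\rho=1$. By (3.2) and (3.3), the vector $d=\log(x'/x)$ equals $\lambda g(x)+O(\lambda^2)$. We have

$$KL(z,x')-KL(z,x)=(x-z)\cdot d+\sum_jx_j\big(e^{d_j}-1-d_j\big). \tag{3.6}$$

By (2.5), $(x-z)\cdot g^*\le0$. Hence

$$(x-z)\cdot g(x)\le\sum_i\big((Px)_i-y_i^*\big)\big(\phi_i((Px)_i)-\phi_i(y_i^*)\big)\le-2\nu E_m^2 .$$

By Lemma 3.2, the first term on the right of (3.6) is then at most $-2\nu\lambda E_m^2+C\lambda^2E_m$.

Using (2.5) and Lemma 3.2 again,
$$\sum_jx_j(g_j^*)^2=\sum_j(x_j-z_j)(g_j^*)^2\le CE_m .$$
Also $\|g(x)-g^*\|\le CE_m$, and $E_m$ is bounded. The second term in (3.6) is therefore at most $C\sum_jx_jd_j^2\le C\lambda^2E_m+C\lambda^4$.

Finally, $C\lambda^2E_m\le\nu\lambda E_m^2+C^2\lambda^3/(4\nu)$, and (3.4) follows. ∎

*Lemma 3.4:* If $\sum\lambda_m=\infty$ and $\rho\lambda_m\to0$, then $\Delta_m\to0$ and $E_m\to0$. Moreover $\|x^k-z^m\|\to0$, where $m=\lfloor k/N\rfloor$.

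**Proof:** Fix $\epsilon>0$. There is $\eta>0$ such that $\Delta_m\ge\epsilon$ implies $E_m\ge\eta$. If not, a subsequence of the $x^{mN}$ with $\Delta_m\ge\epsilon$ would converge to some $z\in S$, and along it $\Delta_m\le KL(z,x^{mN})\to0$.

For large $m$, (3.4) now shows that $\Delta_{m+1}\le\Delta_m-\nu\eta^2\lambda_m/2$ if $\Delta_m\ge\epsilon$, and that $\Delta_{m+1}<2\epsilon$ otherwise. Since $\sum\lambda_m=\infty$, we have $\Delta_m<2\epsilon$ eventually. The other assertions follow from (1.1) and (3.3). ∎

**Proof of Theorem 3.1:** For BI-SMART, $\log(x^k/x^0)$ lies in the range of $P^T$. So $KL(z,x^k)-KL(z,x^0)$ is the same for all $z\in S$, and $z^m=\pi(x^0)$ for all $m$. Lemma 3.4 gives (a), and with it the sufficiency in (b).

For necessity, take the single equation $x=1$, with $\alpha_{11}=\gamma_1=1$, $\delta_1=1/2$ and $x^0=2$. Pass $m$ multiplies $\log x$ by $1-\lambda_m/2$, so convergence to $1$ requires $\sum\lambda_m=\infty$.

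Next take the equations $x=1$ and $x=2$ as separate blocks, with all parameters equal to $1$. Then $S=\{\sqrt2\}$. The first step of pass $m$ changes $\log x$ by $-\lambda_m\log x$, so convergence to $\sqrt2$ requires $\lambda_m\to0$. ∎

The theorem separates the roles of the parameters. The products $\delta_n\alpha_{ni}$ decide which function is minimized, and the $\gamma_j$ decide which minimizer is reached. For disjoint blocks, $F$ is a multiple of $KL(Px,y)$ when $\delta_n\alpha_{ni}$ is constant. Rescaling each block separately, as recommended in [1] for consistent data, changes the weights in $F$.

## IV. Block-iterative EMML

For BI-EMML the vector $\log(x^k/x^0)$ can leave the range of $P^T$. The projections $z^m$ then move, and a stronger condition on the schedule is needed.

*Theorem 4.1:* Assume (2.1).

(a) Suppose that $\sum\lambda_m=\infty$, and that either the system is consistent or $\sum\lambda_m^3<\infty$. Then the sequence (2.3) converges to a point of $S$.

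(b) A schedule is universal for BI-EMML if and only if $\sum\lambda_m=\infty$ and $\sum\lambda_m^3<\infty$.

The necessity of the last condition holds in a strong form. One system serves for all schedules, monotone or not.

*Theorem 4.2:* There is a system of 32 equations in five unknowns, with eight disjoint blocks and parameters $\alpha_{ni}=\gamma_j=1$, $\delta_n=1/75$ satisfying (2.1), that has the following property. For every schedule with $\sum\lambda_m^3=\infty$, the starting vectors from which (2.3) converges to a point of $S$ form a set of Lebesgue measure zero. If also $\lambda_m\to0$, then for almost every starting vector the sequence has no limit, although all its cluster points lie in $S$.

Theorem 4.2 is proved in Section VI. For Theorem 4.1 we need to know how $z^m$ moves. Put
$$\Lambda_m=\sum_{l<m}\lambda_l^2,\qquad c_j=\sum_n(g_{nj}^*)^2 .$$

*Lemma 4.1:* For BI-EMML there are vectors $h^m$ with

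$$\|h^{m+1}-h^m\|\le C\big(\lambda_mE_m^2+\rho\lambda_m^3\big) \tag{4.1}$$

such that $z^m$ minimizes over $S$ the function

$$KL(z,x^0)+h^m\cdot z+\tfrac12\Lambda_m\,c\cdot z. \tag{4.2}$$

**Proof:** Write $\lambda=\lambda_m$. Step $k$ adds to $\log x^k$ the vector $\lambda g_n(x^k)$, which is in the range of $P^T$. It subtracts the vector with entries
$$\lambda g_{nj}(x^k)-\log\big(1+\lambda g_{nj}(x^k)\big).$$
By (3.3), these entries are $O(\lambda^2E_m^2)$ if $\rho=0$, in which case $c=0$. If $\rho=1$, they equal $\frac12\lambda^2(g_{nj}^*)^2+O(\lambda^2E_m+\lambda^3)$.

Since $2\lambda^2E_m\le\lambda E_m^2+\lambda^3$, summing over the steps gives

$$\log x^{mN}=\log x^0+P^Tv^m-\tfrac12\Lambda_mc-h^m$$

for some $v^m$ and some $h^m$ satisfying (4.1). As $z\cdot P^Tv^m$ is constant on $S$, the function (4.2) differs there from $KL(z,x^{mN})$ by a constant. ∎

**Proof of Theorem 4.1:** Under the hypotheses of (a), summing (3.4) gives $\sum\lambda_mE_m^2<\infty$. By (4.1), $h^m$ converges to some $h$. By Lemma 3.4 it is enough to show that $z^m$ converges.

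If $\Lambda_m\to\Lambda<\infty$, every cluster point of $\{z^m\}$ minimizes $KL(z,x^0)+h\cdot z+\frac12\Lambda\,c\cdot z$ over $S$. This function is strictly convex, so the cluster point is unique.

If $\Lambda_m\to\infty$, let $S_c$ be the face of $S$ on which $c\cdot z$ is least. Dividing (4.2) by $\Lambda_m$ shows that every cluster point lies in $S_c$. For $z\in S_c$ we have $c\cdot z\le c\cdot z^m$, and so

$$KL(z^m,x^0)+h^m\cdot z^m\le KL(z,x^0)+h^m\cdot z .$$

Every cluster point therefore minimizes $KL(z,x^0)+h\cdot z$ over $S_c$, and again it is unique. This proves (a) and the sufficiency in (b).

In the one-equation example of Section III, pass $m$ of BI-EMML multiplies $x-1$ by $1-\lambda_m/2$. So $\sum\lambda_m=\infty$ is necessary. The necessity of $\sum\lambda_m^3<\infty$ follows from Theorem 4.2. ∎

Theorem 4.1 concerns convergence for all data. For a particular system less may be enough. If $S$ is a single point, for instance, Lemma 3.4 gives convergence whenever $\lambda_m\to0$ and $\sum\lambda_m=\infty$.

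## V. The rate of convergence in the consistent case

Put $t_m=1+\sum_{l<m}\lambda_l$. In the setting of Theorem 2.1, $t_m=m+1$.

*Theorem 5.1:* Assume (2.1), let the system be consistent, and let $\sum\lambda_m=\infty$. Let $x^*$ be the limit of either method.

(a) If $y=Px$ has a strictly positive solution, then $\|x^{mN}-x^*\|\le Ce^{-\nu t_m}$.

(b) If it has none, then each of $\|x^{mN}-x^*\|$, $\|Px^{mN}-y\|$ and $KL(x^*,x^{mN})$ lies between $1/(Ct_m)$ and $C/t_m$.

The constants may depend on the system, the blocks, the parameters, the schedule and $x^0$.

**Proof:** As in [14], we treat separately the entries that vanish on all of $S$. Let $J_+$ be the set of the remaining indices. By convexity, some $z\in S$ is positive on $J_+$. For this $z$, the sequence $KL(z,x^k)$ is nonincreasing by (3.5). So the $x_j^k$ with $j\in J_+$ are bounded away from zero.

Put

$$u_m=\sum_{j\notin J_+}x_j^{mN},\qquad D_m=\Delta_m-u_m=\sum_{j\in J_+}KL(z_j^m,x_j^{mN}).$$

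From (1.1) and Lemma 3.2,

$$u_m\le CE_m,\qquad D_m\le CE_m^2,\qquad E_m^2\le C(D_m+u_m^2). \tag{5.1}$$

We claim that $\|z^m-x^*\|\le C\Delta_m$. For BI-SMART the left side is zero. For BI-EMML, $z^m$ and $x^*$ minimize $KL(z,x^0)+h^m\cdot z$ and $KL(z,x^0)+h\cdot z$, respectively, over $S$. Since $KL(\cdot,x^0)$ is strongly convex on the bounded set $S$, (4.1) and (3.4) give

$$\|z^m-x^*\|\le C\|h^m-h\|\le C\sum_{l\ge m}\lambda_lE_l^2\le C\Delta_m .$$

With Lemma 3.2, this yields

$$\|x^{mN}-x^*\|\le C(E_m+\Delta_m). \tag{5.2}$$

In case (a), $u_m=0$. Then (3.4) and (5.1) give $\Delta_{m+1}\le(1-\nu\lambda_m)\Delta_m$ and $E_m^2\le C\Delta_m$. The assertion follows from (5.2).

In case (b), $\Delta_m\ge u_m>0$. By (5.1), $\Delta_m\le CE_m$, so (3.4) gives $\Delta_{m+1}\le\Delta_m-\nu\lambda_m\Delta_m^2$. Hence $1/\Delta_{m+1}\ge1/\Delta_m+\nu\lambda_m$, and

$$u_m\le\Delta_m\le C/t_m. \tag{5.3}$$

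By (3.3), $u_{m+1}\ge u_m\exp(-C\lambda_mE_m)\geq u_m-C\lambda_mu_mE_m$. Subtracting this from (3.4) and using (5.1), we find

$$D_{m+1}\le D_m-\nu\lambda_mE_m^2+C\lambda_mu_mE_m\le(1-\nu'\lambda_m)D_m+C\lambda_mu_m^2$$

for some $\nu'\in(0,1]$. Since $E_m\to0$, the ratio $Q_m=D_m/u_m^2$ satisfies
$$Q_{m+1}\le(1-\nu'\lambda_m/2)Q_m+C\lambda_m$$
for large $m$. It is therefore bounded, and (5.1) gives $E_m\le Cu_m$. Consequently

$$\frac1{u_{m+1}}\le\frac{\exp(C\lambda_mu_m)}{u_m}\le\frac1{u_m}+C\lambda_m ,$$

so that $u_m\ge1/(Ct_m)$. Thus $u_m$, $E_m$ and $\Delta_m$ all have exact order $1/t_m$.

The same holds for $\|x^{mN}-x^*\|$, by (5.2) and the inequality $u_m\le\|x^{mN}-x^*\|_1$. It holds for $KL(x^*,x^{mN})$ because this quantity lies between $u_m$ and $u_m+C\|x^{mN}-x^*\|^2$. ∎

So when there is no positive solution, no choice of blocks or of fixed parameters satisfying (2.1) improves the order $1/m$. Such choices affect only the constant.

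## VI. Proof of nonconvergence of BI-EMML

We now prove Theorem 4.2. We build a system for which $S$ is a pentagon and the second-order motion along $S$ cancels. The third-order motion is an outward spiral, much as in the unstable rock-paper-scissors replicator equation [17].

Index the unknowns by $j=0,\dots,4$. Let $\mathrm i$ be the imaginary unit and $\omega=e^{2\pi\mathrm i/5}$. For $v\in\mathbb R^5$ put $\hat v_q=\frac15\sum_jv_j\omega^{-qj}$, so that

$$v_j=\hat v_0+2\operatorname{Re}(\hat v_1\omega^j)+2\operatorname{Re}(\hat v_2\omega^{2j}).$$

For $l=0,\dots,3$, let $p_l$ be the nonnegative vector with entries $1+\operatorname{Re}(\mathrm i^{-l}\omega^j)$. Then $p_l\cdot x=5\big(\hat x_0+\operatorname{Re}(\mathrm i^l\hat x_1)\big)$. For $n=1,\dots,8$ define

$$b_1=1,\quad b_2=-2+\mathrm i,\quad b_{n+2}=\mathrm i\,b_n,\qquad a_n=\begin{cases}18,&n\text{ odd},\\3,&n\text{ even}.\end{cases}$$

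The block $B_n$ consists of the four equations

$$\big(a_n-\operatorname{Re}(\mathrm i^lb_n)\big)\,p_l\cdot x=5a_n,\qquad l=0,\dots,3. \tag{6.1}$$

The factors in front of $p_l$ are positive. The column sums of the block are $4a_n-2\operatorname{Re}(b_n\omega^j)$, which lie in $(0,74]$. So (2.1) holds strictly for $\delta_n=1/75$.

With $\tau=\tau_m=\lambda_m/75$, the $n$th step of a pass is $x_j\mapsto x_j(1+\tau f_{nj}(x))$, where

$$f_n(x)=\sum_{l=0}^3\Big(\frac{a_n}{\hat x_0+\operatorname{Re}(\mathrm i^l\hat x_1)}-a_n+\operatorname{Re}(\mathrm i^lb_n)\Big)p_l .$$

We use the quantities

$$\varepsilon=(\hat x_0-1,\ \hat x_1)\in\mathbb R\times\mathbb C,\qquad\zeta=\hat x_2,\qquad\xi=\widehat{(\log x)}_2 .$$

A subscript $m$ denotes their values at $x^{mN}$.

The Fourier coefficients of $p_l$ of orders $0,1,2$ are $1$, $\mathrm i^{-l}/2$ and $0$. Also $\sum_l\operatorname{Re}(\mathrm i^lw)\,\mathrm i^{-l}/2=w$ for any complex $w$. The coefficients of $f_n(x)$ are therefore

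$$\hat f_{n,0}=-4a_n(\hat x_0-1)+O(|\varepsilon|^2),\qquad\hat f_{n,1}=b_n-a_n\hat x_1+O(|\varepsilon|^2),\qquad\hat f_{n,2}=0. \tag{6.2}$$

Put $U_n=b_1+\dots+b_{n-1}$ and $G_n=1+U_n$. Then $G_1=1$, $G_2=2$ and $G_{n+2}=\mathrm iG_n$. Summing over the powers of $\mathrm i$ gives

$$\sum b_n=\sum b_n^2=\sum b_n^3=\sum a_nb_n=\sum a_nb_nU_n=0, \tag{6.3}$$

$$\mu:=\sum a_nb_n\overline{U_n}=\sum a_nb_n\overline{G_n}=4\big(18+6(-2+\mathrm i)\big)=24(1+\mathrm i). \tag{6.4}$$

Since $\sum b_n=0$, the gradient of $F$ vanishes at $\mathbf 1$. Hence $S=\{x\ge0:\varepsilon=0\}$, and $|\varepsilon|\le CE(x)$. In the coordinate $\zeta$, the set $S$ is the regular pentagon

$$\Pi=\{\zeta:\ 1+2\operatorname{Re}(\zeta\omega^{2j})\ge0\ \text{for all } j\}.$$

Its inradius is $1/2$, and its circumradius is $1/(2\cos36^\circ)<1/\sqrt2$.

*Lemma 6.1:* For positive $x$ in a bounded set and small $|\varepsilon|$ and $\tau$, one pass changes $\xi$ to

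$$\xi'=\xi+\tau^3\mu\zeta+O(\tau^2|\varepsilon|^2+\tau^4). \tag{6.5}$$

**Proof:** Let $x^{[n]}$ be the iterate just before the $n$th step. By (6.2),

$$x_j^{[n]}=x_j+2\tau x_j\operatorname{Re}(U_n\omega^j)+O(\tau|\varepsilon|+\tau^2).$$

So the value of $\varepsilon$ at $x^{[n]}$ is $O(|\varepsilon|+\tau)$, and

$$\hat x_1^{[n]}=\hat x_1+\tau\big(U_n+\zeta\,\overline{U_n}\big)+O(\tau|\varepsilon|+\tau^2). \tag{6.6}$$

The vector $f=f_n(x^{[n]})$ contains only the frequencies $0$ and $\pm1$. Since $-3\equiv2\pmod 5$, its entrywise powers satisfy

$$\widehat{(f^2)}_2=\hat f_1^{\,2},\qquad\widehat{(f^3)}_2=3\hat f_0\hat f_1^{\,2}+\overline{\hat f_1}^{\,3}.$$

Expand $\log(1+\tau f)$ to third order and use (6.2). The $n$th step then adds to $\xi$ the amount

$$-\tfrac12\tau^2b_n^2+\tau^2a_nb_n\hat x_1^{[n]}+\tfrac13\tau^3\,\overline{b_n}^{\,3}+O(\tau^2|\varepsilon|^2+\tau^4).$$

Here we have used $2\tau^3|\varepsilon|\le\tau^2|\varepsilon|^2+\tau^4$. Insert (6.6), sum over $n$, and apply (6.3) and (6.4). ∎

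We first dispose of schedules that do not tend to zero. On $S$ we have $f_{1j}=2\cos(2\pi j/5)\neq0$ for every $j$, and $0\notin S$. Convergence to a point of $S$ therefore forces $\lambda_m\to0$.

From now on we assume that $\lambda_m\to0$ and that $T_m=\sum_{l<m}\tau_l^3\to\infty$. Then $\sum\lambda_m=\infty$, so Lemma 3.4 applies and all cluster points lie in $S$. Summing (3.4) shows that every orbit satisfies

$$\sum_{l<m}\tau_l\big(|\varepsilon_l|^2+\tau_l^2\big)=O(T_m). \tag{6.7}$$

We shall twice use an elementary consequence of $\tau_l\to0$ and $T_m\to\infty$:

$$\text{if }\sigma_l\ge0\text{ and }\sum_{l<m}\sigma_l=O(T_m),\text{ then }\sum_{l<m}\tau_l\sigma_l=o(T_m). \tag{6.8}$$

*Lemma 6.2:* If $\{x^k\}$ converges, its limit is $\mathbf 1$.

**Proof:** The limit lies in $S$. Let $\zeta^*\in\Pi$ be its coordinate. By (6.5), (6.7) and (6.8), $\xi_m/T_m\to\mu\zeta^*$.

For $z\in S$ with coordinate $\zeta$, Parseval's identity gives

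$$KL(z,x^{mN})=\sum_jz_j\log z_j-10\operatorname{Re}\big(\overline{\xi_m}\,\zeta\big)+\text{terms independent of } z .$$

The first sum is bounded on $S$. The minimizers $z^m$ have the same limit as $\{x^k\}$. Dividing by $T_m$, we conclude that $\zeta^*$ maximizes $\operatorname{Re}(\overline{\mu\zeta^*}\,\zeta)$ over $\zeta\in\Pi$.

Since $\Pi$ contains the disc of radius $1/2$, this gives

$$24|\zeta^*|^2\ge\tfrac12|\mu|\,|\zeta^*|=12\sqrt2\,|\zeta^*| .$$

So either $\zeta^*=0$ or $|\zeta^*|\ge1/\sqrt2$. The second possibility exceeds the circumradius of $\Pi$. ∎

It remains to show that few orbits converge to $\mathbf 1$. We use an invariant cone, as in stable manifold theory, and then pull back a null set, as in [18]. Because the schedule is arbitrary, we give the estimates in full.

Near $\mathbf 1$ we have $\xi=\zeta+O(\|x-\mathbf 1\|^2)$. So $(\varepsilon,\xi)$ are real-analytic coordinates there, and $\zeta=\xi+O(|\varepsilon|^2+|\xi|^2)$.

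*Lemma 6.3:* There is $\eta>0$ with the following property. Suppose that $\tau_m\le\eta$ for all $m\ge m_0$. Suppose also that two orbits lie in the neighborhood $|\varepsilon|,|\xi|\le\eta$ of $\mathbf 1$ at the start of every pass $m\ge m_0$. Then
$$|\xi_{m_0}-\tilde\xi_{m_0}|\le|\varepsilon_{m_0}-\tilde\varepsilon_{m_0}|,$$
where the tilde marks the second orbit.

**Proof:** The map given by one pass is real-analytic in $(\varepsilon,\xi,\tau)$ near the origin. By (6.5), it has the form

$$\xi'=\xi+\tau^3\mu\zeta+\tau^2\Phi(\varepsilon,\xi,\tau),\qquad\varepsilon'=\varepsilon+\tau\Psi(\varepsilon,\xi,\tau),$$

with $\Phi$ and $\Psi$ analytic and $\Phi=O(|\varepsilon|^2+\tau^2)$. Thus $\Phi$ vanishes to second order along the set $\{\varepsilon=0,\ \tau=0\}$, and so does $\partial_\xi\Phi$.

At $\tau=0$, the components of $\Psi$ are the Fourier coefficients of orders $0$ and $1$ of the vector with entries $x_j\sum_nf_{nj}(x)$. Use (6.2), $\sum b_n=0$ and $\sum a_n=84$. We find that $\Psi$ vanishes on the same set, and that $\partial_\varepsilon\Psi=-\operatorname{diag}(336,84,84)$ at the origin. Hence

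$$\partial_\xi\Phi=O(|\varepsilon|^2+\tau^2),\qquad\partial_\varepsilon\Phi=O(|\varepsilon|+\tau),\qquad\partial_\xi\Psi=O(|\varepsilon|+\tau).$$

Put
$$X_m=|\xi_m-\tilde\xi_m|,\qquad Y_m=|\varepsilon_m-\tilde\varepsilon_m|,\qquad\theta_m=|\varepsilon_m|+|\tilde\varepsilon_m|+\tau_m\le3\eta .$$
We have $\zeta_m-\tilde\zeta_m=\xi_m-\tilde\xi_m+O(\eta)(X_m+Y_m)$ and $|1+\tau^3\mu|\ge1+24\tau^3$. For small $\eta$, integrating the derivatives along the segment between the two states gives

$$X_{m+1}\ge\big(1+20\tau_m^3-C\tau_m^2\theta_m^2\big)X_m-C\tau_m^2\theta_mY_m, \tag{6.9}$$

$$Y_{m+1}\le(1-80\tau_m)Y_m+C\tau_m\theta_mX_m. \tag{6.10}$$

The constant $C$ here depends neither on $\eta$ nor on the orbits.

Suppose that $X_{m_0}>Y_{m_0}$, and put $r_m=Y_m/X_m$. As long as $r_m\le1$, (6.9) gives $X_{m+1}\ge(1-C\tau_m^2\theta_m)X_m>0$. Then (6.10) gives

$$r_{m+1}\le(1-80\tau_m)r_m+C\tau_m\theta_m .$$

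If $\eta$ is small enough that $C\theta_m\le80$, it follows that $r_m\le1$ for all $m\ge m_0$.

By convexity of the square, $r_{m+1}^2\le(1-80\tau_m)r_m^2+C\tau_m\theta_m^2$. Summing this, and applying (6.7) to both orbits, we obtain

$$\sum_{m_0\le l<m}\tau_l\big(\theta_l^2+r_l^2\big)=O(T_m).$$

Finally, (6.9) and the inequality $\log(1+t)\ge t-t^2$, valid for $|t|\le1/2$, give

$$\log X_{m+1}-\log X_m\ge20\tau_m^3-C\tau_m^2\big(\theta_m^2+r_m^2\big).$$

By (6.8), $\log X_m\ge20T_m-o(T_m)\to\infty$. This contradicts $X_m\le2\eta$. ∎

**Proof of Theorem 4.2:** Fix $m_0$ such that $\tau_m\le\eta$ for $m\ge m_0$. Let $W_{m_0}$ be the set of states $x^{m_0N}$ of those orbits that lie in the neighborhood of Lemma 6.3 at the start of every pass $m\ge m_0$. By that lemma, $W_{m_0}$ is the graph of a Lipschitz function $\xi(\varepsilon)$ over a subset of $\mathbb R^3$. It is therefore a null set in $\mathbb R^5$.

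Each step is a rational map of the open orthant into itself. It is the sum of a diagonal linear map, with diagonal entries at least $1/75$, and a map that is homogeneous of degree zero. Its Jacobian at $t\mathbf 1$ therefore tends to an invertible matrix as $t\to\infty$.

So the Jacobian determinant is a nonzero rational function, and it vanishes only on a null set. Elsewhere the step is a local diffeomorphism. It follows that the preimage of a null set under any finite number of steps is null.

By Lemma 6.2, every convergent orbit has $x^{m_0N}\in W_{m_0}$ for all large $m_0$. The starting vectors of convergent orbits thus lie in a countable union of null sets. ∎
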